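# The Price of Uncalibrated Scores in Masked Diffusion Beam Search with Product Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search steers a masked diffusion model by scoring several continuations at each step and keeping one. A good selection rule should reach the design target, stay close to the prior, and work without knowing the units of its scores. Progress-Annealed Candidate Selection (PACS) pursues these goals by standardizing scores and annealing a softmax temperature. We determine how far any such rule can go in the worst case over product priors, for selectors that see only scores and must reliably reach every target of prior probability at least $p$. Fix the masking schedule, allow the lookahead an arbitrarily small fixed relative error, take pools of size a large enough polynomial in $1/p$, and let $p\to0$. The optimal KL divergence of the output from the prior is $(1+o(1))\ln(1/p)$ when the units are known and $(H+o(1))\ln(1/p)$ when they are not. Here $H$ is the sum of the per-step unmasking probabilities, and greedy selection with a scheduled pool size attains it. For the linear schedule with $S$ steps, $H$ is the harmonic number, whereas standardized softmax selection from pools of constant size has a factor of at least $S$ under every reliable temperature schedule. With exact lookahead, fixed $p\le1/4$ and large polynomial pools in $S$, the optimal trajectory divergence for the linear schedule is $\Theta(\log S)$ with unknown units and $O(1)$ with known units.

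## 1 Introduction

Designed regulatory DNA must meet an activity target while still resembling natural sequence. Inference-time search addresses both needs by letting a diffusion model propose continuations and letting an oracle choose among them (Li et al., 2024; 2025). Each choice can bring the sequence closer to the target, and each can move its distribution further from the prior.

PACS (Anonymous, 2027) makes these choices with a softmax over scores that are standardized within each pool of siblings. Its inverse temperature rises during denoising. Standardization is meant to let one setting serve many reward functions, and annealing improves measured fidelity over greedy selection. The accompanying theory concerns a single step. It leaves open how much better another schedule or another rule could be. We therefore ask: *how much fidelity must a selector give up in order to work without knowing the units of its scores?*

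For product priors, the worst-case answer depends on one number. Let the *hazard* $h_k$ be the probability that a masked position is revealed at step $k$, and let $H=\sum_k h_k$. A target of probability $p$ can force the search to pick a child of probability about $p^{h_k}$ at step $k$. A selector that knows the units can tell when this is needed, and its total divergence stays near $\ln(1/p)$. A selector that does not know them can be made to pay at every step. We show that all these payments can be made to appear in the final sequence, which does not record the order of unmasking.

We make three contributions, all for selectors that see only scores and keep one child per step.

- For rare targets, slightly inexact lookahead and large pools, unknown units multiply the optimal worst-case output divergence by exactly $H$, for every fixed masking schedule (Theorem 1). The lower bound covers randomized selectors with unlimited memory.
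- In the same regime and for the linear schedule, every reliable temperature schedule for PACS has the leading-order worst case of greedy selection (Theorem 2). At $S=32$ its factor is at least $32$, while the optimum is $H\approx4.06$.
- With exact lookahead, fixed $p\le 1/4$, the linear schedule and large polynomial pools, the optimal trajectory divergence is $\Theta(\log S)$ (Theorem 3).

## 2 Related work

**Divergence of candidate selection.** Beirami et al. (2025) bound the KL divergence of best-of-$n$ sampling and of its blockwise version (Mudgal et al., 2024). Gui et al. (2024) show that best-of-$n$ is nearly optimal for win rate at a given divergence, and Verdun et al. (2025) analyze its softmax relaxation. These works are the closest to ours. They bound the cost of particular rules and indicate that using only ranks loses little in a single selection. That is the case $S=H=1$ of Theorem 1. We give the optimum over all score-based rules for every number of steps.

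**Approximate values and adaptive search.** Selection in proportion to a value estimate approximates the Doob transform (Li et al., 2024). Etesami et al. (2020) steer product distributions into a target using multiplicatively accurate conditional probabilities. Huang et al. (2025), Zhu & Lu (2026) and Golowich et al. (2026) prove guarantees and lower bounds for inexact rewards or values whose scale is known. Li et al. (2025) schedule search widths, and Kim et al. (2026) choose guided steps from task-specific warm-up runs. Distortions caused by standardizing rewards have also been noted in policy optimization (Liu et al., 2025). To our knowledge, no earlier work determines the divergence that unknown units force on stepwise search.

**Entropy inequalities and hidden thresholds.** Our uncalibrated upper bounds use Shearer's inequality (Chung et al., 1986). Our hard targets are versions of the tribes function (Ben-Or & Linial, 1985). Hiding information until an unknown noise level is the idea behind query lower bounds for diffusion sampling (Chen et al., 2025; Xun & Price, 2026; Chen & Wang, 2026). We use it to force selection at every step, and add a construction that records the selection in the output.

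## 3 Background and problem formulation

### 3.1 Masked Diffusion with a Product Prior

Let $\mathcal V=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, and let $P=\bigotimes_\ell P_\ell$ be a product distribution on $\mathcal V^L$. A schedule $0=\alpha_0<\dots<\alpha_S=1$ gives the expected revealed fraction after each step. Define

$$h_k=\frac{\alpha_k-\alpha_{k-1}}{1-\alpha_{k-1}},\qquad H=\sum_{k=1}^S h_k .$$

The reverse proposal $Q_k$ reveals each masked position $\ell$ independently with probability $h_k$ and draws its letter from $P_\ell$. Ancestral sampling applies $Q_1,\dots,Q_S$ to the fully masked state and returns a sample of $P$. The linear schedule $\alpha_k=k/S$ has $H=1+\frac12+\dots+\frac1S$.

### 3.2 Problem Formulation: Search with Unknown Units

Fix $p\in(0,1)$ and $\eta\ge0$, and write $\Lambda=\ln(1/p)$. A **task** consists of:

- a length $L$, a product prior $P$, and a target $\mathcal A\subseteq\mathcal V^L$ with $P(\mathcal A)\ge p$;
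- lookahead functions $v_k$ that are *$\eta$-accurate*, meaning $e^{-\eta}V(z)\le v_k(z)\le e^{\eta}V(z)$ for the continuation value $V(z)=P(\mathcal A\mid z)$;
- units $a>0$ and $b\in\mathbb R$.

The task is *calibrated* if $(a,b)=(1,0)$.

At step $k$, the current state produces $B$ independent children from $Q_k$. The **selector** is shown their scores $av_k+b$ and keeps one child $Z_k$. It may use randomness and all earlier scores and choices. It knows the schedule and all problem parameters, but sees neither the task nor the sequences. The output is $Z_S$. Lineages in PACS do not interact, so we study one lineage.

A selector is **reliable** if $\Pr(Z_S\in\mathcal A)\ge1-\varepsilon$ on every task. Let $K_{\rm out}$ be the KL divergence of the law of $Z_S$ from $P$. Let $K_{\rm path}\ge K_{\rm out}$ be the divergence of the whole trajectory from ancestral sampling. We study

$$\mathsf{Cost}=\inf_{\text{reliable selectors}}\ \sup_{\text{tasks}}K_{\rm out}.$$

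We write $\mathsf{Cost}^{\rm path}$ when $K_{\rm path}$ replaces $K_{\rm out}$. The subscript "cal" restricts both reliability and the supremum to calibrated tasks.

In the **rare-target regime**, the schedule is fixed, $p\to0$, and the other parameters may vary subject to

$$p\le\varepsilon\to0,\qquad p^{o(1)}\le\eta\le1,\qquad \ln B\le p^{-o(1)} .$$

This allows any fixed $\eta\in(0,1]$ and any pool size polynomial in $1/p$. Implicit constants in this regime may depend on the schedule.

## 4 Methods

### 4.1 Bounding the Importance of One Step

The newly revealed positions form a random subset of the masked ones. A single step can therefore settle only a limited share of the target.

**Lemma 1** (Shearer bound). *Let $V(z)>0$, $Z'\sim Q_k(\cdot\mid z)$ and $W=V(Z')/V(z)$. Then $\mathbb E[W\ln W]\le h_k\ln(1/V(z))$. For $0<\theta<1$,*

$$\Pr(W\ge\theta)\ge\exp\left(-\frac{h_k\ln(1/V(z))+\ln2}{1-\theta}\right).$$

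### 4.2 Scheduling the Pool Size by Hazard

Our first selector keeps the best of the first $B_k$ children, where

$$B_k=\left\lceil\ln(S/\varepsilon)\,\exp\left(\frac{h_k\ln(1/\phi_S)+\ln2}{1-1/\Lambda}\right)\right\rceil,\qquad \phi_k=p\left(\frac{e^{-2\eta}}{\Lambda}\right)^k. \tag{1}$$

It uses only ranks. In the rare-target regime, $\ln B_k=h_k\Lambda+O(\log\Lambda)$. For the linear schedule, selection thus becomes stronger as denoising proceeds, even though lookahead accuracy is the same at every step.

### 4.3 Scheduling a Divergence Budget by Hazard

Our second selector has a guarantee for every $p$ when lookahead is exact. Given scores $y_1,\dots,y_B$, let

$$\pi^\vartheta_j\propto(y_j-\vartheta)_+\qquad(\vartheta<\max_j y_j).$$

Extend this family continuously to $\vartheta=-\infty$ and $\vartheta=\max_jy_j$. At step $k$, sample from $\pi^\vartheta$ for the largest $\vartheta$ satisfying

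$$\mathrm{KL}(\pi^\vartheta\,\|\,\mathrm{Unif})\le h_k\ln\frac{4}{p\varepsilon}+\frac1S. \tag{2}$$

This rule is unaffected by the units. Thresholded linear weights appear in Huang et al. (2025), and setting selection strength through a KL budget goes back to Peters et al. (2010).

## 5 Results

### 5.1 Unknown units multiply the optimal divergence by the total hazard

**Theorem 1.** *In the rare-target regime with $B\ge p^{-4}$,*

$$\mathsf{Cost}=(H+o(1))\ln\frac1p,\qquad \mathsf{Cost}_{\rm cal}=(1+o(1))\ln\frac1p .$$

*Selector (1) attains the first value. The lower bounds do not need $B\ge p^{-4}$.*

The lower bound on $\mathsf{Cost}$ has two parts (Appendix B). For each $k$, we build a target whose value stays nearly constant until step $k$. At that step, all but a fraction of about $p^{h_k}$ of the children have value zero, and a reliable selector must find a survivor. We then build one task whose small lookahead errors, shown in large units, imitate each of these situations in turn. The apparent survivors lead into a set of sequences of probability $p^{H-o(1)}$. Every sequence meets the target of this last task, so all of the divergence is wasted.

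The hard tasks can be implemented with the positionwise maximum a posteriori (MAP) lookahead that PACS uses, given a suitable oracle (Appendix B.1). The exponent $h_k$ in (1) is also necessary at each step separately (Appendix B.2).

### 5.2 Annealing the temperature does not improve the worst case

PACS keeps child $j$ with probability proportional to $\exp(\kappa_k(y_j-\bar y)/(\sigma+\delta))$, where $\bar y$ and $\sigma$ are the mean and population standard deviation of the pool. We set the stabilizer $\delta$ to zero and choose uniformly in constant pools. With $\delta>0$ and finite $\kappa_k$, small units would make the rule nearly uniform and hence unreliable.

**Theorem 2.** *Consider the linear schedule in the rare-target regime. Let PACS use $B$ children at every step and any strengths $\kappa_k\in[0,\infty]$, which may depend on $p$. If it is reliable, then*

$$\sup_{\rm tasks}K_{\rm out}=(1-o(1))\,S\ln B\ \ge\ (S-o(1))\ln\frac1p .$$

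Reliability on balanced pools forces every $\kappa_k$ to be large. Standardization then gives rare outliers overwhelming weight, however small their actual advantage. By Theorem 1, this worst case can be reduced from at least $S\ln(1/p)$ to $H\ln(1/p)$, and no further, to leading order.

### 5.3 A logarithmic gap persists with exact lookahead

**Theorem 3.** *Let $\eta=0$.*

*(a) For every schedule, all $p,\varepsilon\in(0,1)$ and $B\ge18S^2(4/(p\varepsilon))^4\ln(8S/\varepsilon)$, selector (2) is reliable and has $K_{\rm path}\le H\ln(4/(p\varepsilon))+1$ on every task.*

*(b) Fix $p\le1/4$, $\varepsilon\le1/10$ and $C\ge5$. For the linear schedule with $S\to\infty$ and $S^5\le B\le S^C$,*

$$\mathsf{Cost}^{\rm path}=\Theta(\log S),\qquad \mathsf{Cost}^{\rm path}_{\rm cal}=O(1).$$

*The lower bound uses only the uniform prior.*

Part (b) shows that removing lookahead error does not remove the price. It concerns trajectories, whose divergence is at most the expected sum of the local KL penalties in the PACS objective.

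## 6 Conclusion and Limitations

For product priors and rare targets, the total unmasking hazard is the exact worst-case price of searching with slightly inexact scores in unknown units. Scheduling the pool size attains this price. On the linear schedule, annealing a standardized softmax does no better in the worst case than greedy selection.

The hard tasks use long sequences and adversarial oracles, so they do not contradict the empirical gains of PACS. The lower bounds extend to any class of priors that contains the products, but the uncalibrated upper bounds use independence. We analyze the final state and do not model an archive of earlier completions. Methods that inspect sequences, backtrack or compare lineages, including whole-sequence best-of-$n$, lie outside the model. With exact lookahead, we determine only the order of the trajectory cost, and the optimal output cost remains open.

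# A Upper Bounds

## A.1 Elementary Tools

**Divergence from one event.** Data processing gives, for any event $E$,

$$\mathrm{KL}(\nu\|\mu)\ge\nu(E)\ln\frac1{\mu(E)}-\ln2. \tag{3}$$

**The search tree.** We may generate the complete $B$-ary tree of proposals in advance and let the selector walk down it. Each fixed root-to-leaf path has the ancestral law $\Pr_0$. If step $k$ chooses among the first $B_k$ children, a union bound gives

$$\Pr(E)\le\Big(\prod_kB_k\Big)\Pr\nolimits_0(E)\ \text{ for every trajectory event }E,\qquad K_{\rm path}\le\sum_k\ln B_k. \tag{4}$$

*Proof of Lemma 1.* Restrict attention to the positions masked in $z$, and let $\nu=P(\cdot\mid\mathcal A,z)$. Then $\mathrm{KL}(\nu\|P)=\ln(1/V(z))$. For a set $I$ of these positions, the chain rule and convexity give

$$\mathrm{KL}(\nu_I\|P_I)=\sum_{\ell\in I}\mathbb E_\nu\mathrm{KL}(\nu_{\ell\mid I\cap[\ell-1]}\|P_\ell)\le\sum_{\ell\in I}\mathbb E_\nu\mathrm{KL}(\nu_{\ell\mid[\ell-1]}\|P_\ell).$$

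The law $Q^*=W\cdot Q_k(\cdot\mid z)$ includes each position in $I$ with probability $h_k$ and draws the letters from $\nu_I$. Averaging over $I$ gives

$$\mathbb E[W\ln W]=\mathrm{KL}(Q^*\|Q_k)\le h_k\,\mathrm{KL}(\nu\|P).$$

Since $Q^*(W<\theta)\le\theta$, applying (3) to $\{W\ge\theta\}$ proves the second claim. □

## A.2 Scheduled Pool Sizes

*Proof of the upper bound on $\mathsf{Cost}$ in Theorem 1.* Suppose $V(Z_{k-1})\ge\phi_{k-1}$. Apply Lemma 1 with $\theta=1/\Lambda$. By (1), except with probability $\varepsilon/S$, one of the first $B_k$ children has value at least $\phi_{k-1}/\Lambda$. The best-scoring child then has value at least $e^{-2\eta}\phi_{k-1}/\Lambda=\phi_k$.

Since $V(Z_0)\ge p=\phi_0$, with probability at least $1-\varepsilon$ we have $V(Z_S)>0$, which means $Z_S\in\mathcal A$. For small $p$, every $B_k$ is at most $p^{-4}$. By (4), $K_{\rm path}\le H\Lambda+O(\log\Lambda)$. □

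## A.3 The Calibrated Reference

The following is a standard importance-resampling estimate.

**Lemma 2.** *Let $\tau=Se^{\eta S}/\sqrt{Bp}$. On a calibrated task, keep each child with probability proportional to its score, or uniformly if all scores vanish. The failure probability is at most $\tau$, and*

$$K_{\rm path}\le\ln(2/p)+2\eta S+2\tau S\ln B .$$

*Proof.* Consider the ideal chain that reweights $Q_k(\cdot\mid z)$ by $w=v_k/\mathbb E[v_k\mid z]$. It ends in $\mathcal A$. By telescoping, its trajectory density with respect to $\Pr_0$ is at most $M=e^{2\eta S}/p$.

Let $\bar w$ be the pool mean of $w$. For a test function $f$ with values in $[0,1]$, the selector's average of $f$ over the pool differs from $B^{-1}\sum_jw_jf_j$ by at most $|1-\bar w|$. Also $w\le e^{2\eta}/V(z)$. The actual and ideal transitions therefore differ in total variation by at most

$$\mathbb E|1-\bar w|\le\frac{e^\eta}{\sqrt{BV(z)}} .$$

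In the ideal chain, $\mathbb E[1/V(Z_k)\mid Z_{k-1}]\le e^{2\eta}/V(Z_{k-1})$. Summing over steps and using Jensen's inequality, the trajectory laws are within $\tau$ in total variation. This bounds the failure probability.

Where the actual density exceeds $2M$, it is at least twice the ideal density. That set thus has actual probability at most $2\tau$. By (4), the density never exceeds $B^S$. Hence $K_{\rm path}\le\ln(2M)+2\tau S\ln B$. □

In Theorem 1, $B\ge p^{-4}$ gives $\tau=O(p^{3/2})\le\varepsilon$ and $\tau\ln B\to0$. So $\mathsf{Cost}_{\rm cal}\le\Lambda+O(1)$. Conversely, (3) gives $K_{\rm out}\ge(1-\varepsilon)\Lambda-\ln2$ for any target of probability exactly $p$.

In Theorem 3(b), $\eta=0$ and $B\ge S^5$ give $\tau\to0$ and $\tau S\ln B\to0$. So $\mathsf{Cost}^{\rm path}_{\rm cal}=O(1)$.

## A.4 Scheduled Divergence Budgets

*Proof of Theorem 3(a).* A uniformly chosen child has law $Q_k$. By data processing, the divergence of each selected transition from $Q_k$ is at most the right side of (2). The chain rule gives the bound on $K_{\rm path}$.

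For reliability, we may assume that the scores $y_j$ are the children's values. Put $\phi=p\varepsilon/4$, and consider a parent with value $V\ge\phi$. Call its pool *good* if the empirical means of $y$ and $y\ln y$ are within $\phi^2/(6S)$ of their expectations. By Hoeffding's inequality, the pool is bad with probability at most $4e^{-B\phi^4/(18S^2)}\le\varepsilon/(2S)$.

Let $g(s,m)=s/m-\ln m$, so that $\mathrm{KL}(\pi^0\|\mathrm{Unif})=g(\overline{y\ln y},\bar y)$. At the population means, Lemma 1 bounds $g$ by $h_k\ln(1/\phi)$. For $|s|\le1/e$ and $m\ge\phi/2$, we have $|\partial_sg|+|\partial_mg|\le6/\phi^2$. Thus $\vartheta=0$ satisfies (2) on a good pool, and the chosen $\vartheta$ is nonnegative.

It follows that $\pi^\vartheta$ is supported on positive scores and that $\pi_j^\vartheta/\pi_j^0$ is nondecreasing in $y_j$. Chebyshev's association inequality gives

$$\sum_{y_j>0}\frac{\pi_j^\vartheta}{y_j}\le\sum_{y_j>0}\frac{\pi_j^0}{y_j}\le\frac1{\bar y}\le\frac1{(1-1/(6S))V}.$$

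Consider the process $(1-1/(6S))^k/V(Z_k)$. Stop it at the first bad pool, where we set it to zero, or when the value first drops below $\phi$. It is a nonnegative supermartingale that starts at no more than $1/p$. A drop before any bad pool leaves it above $5/(6\phi)$, so such a drop has probability at most $6\phi/(5p)<\varepsilon/2$. Stopping at a bad pool has probability at most $\varepsilon/2$. In the remaining case $V(Z_S)>0$. □

# B Lower Bounds for Rare Targets

Throughout this appendix, we fix a reliable selector in the rare-target regime and take $p$ sufficiently small.

## B.1 Clock Tasks

We first describe an idealized class of tasks. A *clock task* has finitely many cohorts, and cohort $i$ starts with $M_i$ live clocks of rate $\lambda_i$. A state consists of the vector $c$ of live counts and a label $U\in[0,1)$. To generate a child at step $k$, each live clock of cohort $i$ survives independently with probability $e^{-\lambda_i(\alpha_k-\alpha_{k-1})}$, and a fresh uniform label is drawn.

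The target is either everything or the event that cohort 1 has a live clock at the end. Its probability must exceed $p$. Write $F_k(c)$ for the continuation value. The lookahead $\tilde v_k(c,U)$ must be $\eta/2$-accurate for $F_k$ and a step function of $U$ with finitely many pieces. The units are arbitrary.

**Lemma 3** (Realization). *On every clock task, the selector succeeds with probability at least $1-\varepsilon$. Suppose an event determined by the final counts has probability $s$ under the selector and $s_0>0$ under ancestral sampling. Then*

$$\sup_{\rm tasks}K_{\rm out}\ge s\ln(1/s_0)-\ln2 .$$

*Proof.* Represent each clock of rate $\lambda$ by a block of $w$ positions, each equal to $\mathtt T$ with probability $\lambda/w$ and to $\mathtt A$ otherwise. The clock is live until a $\mathtt T$ is revealed in its block. Add a label block of $w$ positions, each $\mathtt T$ with probability $1/4$ and $\mathtt A$ otherwise. Let $U$ be the fractional part of $\sqrt2$ times the number of revealed $\mathtt T$'s in this block.

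Let $w\to\infty$ with everything else fixed. The search tree is finite. At each node of depth $k$, the masked fraction of each block tends to $1-\alpha_k$ in probability.

Consider a block with $m$ masked positions in the parent at step $k$. A live clock survives with probability $(1-h_k\lambda/w)^m\to e^{-\lambda(\alpha_k-\alpha_{k-1})}$. For each integer $j\ne0$, the $j$th Fourier coefficient of the child's label, given the parent, has modulus

$$\big|1-h_k/4+(h_k/4)e^{2\pi ij\sqrt2}\big|^m\to0 .$$

So the label becomes conditionally uniform. Blocks and siblings are conditionally independent. The array of counts and values $\tilde v_k$ on the tree takes finitely many values, and hence converges in total variation to that of the clock task.

At each node, $V(z)-F_k(c)\to0$ in probability, and $V(z)=0$ whenever $F_k(c)=0$. Since $F_k$ takes finitely many values, $\tilde v_k$ is $\eta$-accurate for $V$ at all nodes with probability tending to one. Define $v_k=\tilde v_k$ wherever it is $\eta$-accurate, and $v_k=V$ elsewhere. For large $w$ this is a task in the sense of Section 3.2. The laws of its final counts, with and without selection, converge to those of the clock task. Reliability and (3) give the two claims. □

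**MAP lookahead.** In this construction, the positionwise MAP completion fills every mask with $\mathtt A$. It therefore determines the counts and the label. With probability tending to one it also determines $k$, because the frequency of $\mathtt T$ in the label block tends to $\alpha_k/4$. A single oracle on complete sequences thus produces all scores in the tree by MAP lookahead, with probability tending to one.

## B.2 Forcing Selection at Every Step

Set

$$n=\lceil300\eta^{-2}\ln(2BS/\varepsilon)\rceil=p^{-o(1)},\qquad t=\eta p/10 .$$

Let $\rho_1,\dots,\rho_S$ be finitely supported laws on $[0,1]$. In the *reference game*, step $k$ draws $B$ fresh independent variables $Y\sim\rho_k$ and shows the selector the scores $t^{-k}(Y-2p)$. The selector *misses* if it picks a candidate with $Y=0$.

**Lemma 4** (Forcing). *The laws can be chosen so that, for every $k$, $\rho_k(Y>0)\le2np^{h_k}$ and the selector misses at step $k$ with probability at most $3\varepsilon$.*

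*Proof.* Suppose $\rho_1,\dots,\rho_{k-1}$ have been chosen. Take one cohort with

$$\lambda=\frac{\ln(n/(2p))}{1-\alpha_{k-1}},\qquad M=\lceil ne^{\lambda\alpha_{k-1}}\rceil,$$

and let the target be that some clock survives. With $N$ live clocks after step $j$, the value is

$$F_j(N)=1-\big(1-e^{-\lambda(1-\alpha_j)}\big)^N .$$

**Before step $k$.** For $j<k$, the ancestral count is binomial with mean $Me^{-\lambda\alpha_j}\ge n$. Call a count *typical* if it is within a factor $1\pm\eta/10$ of this mean. By the Chernoff bound, it is atypical with probability at most $2e^{-\eta^2n/300}\le\varepsilon/(BS)$.

Put $x=Ne^{-\lambda(1-\alpha_j)}$, so that $x-x^2/2\le F_j(N)\le x$. We have $2p\le Me^{-\lambda}\le2p(1+1/n)$, $1/n\le\eta/300$ and $p=o(\eta)$. Typical counts therefore have $F_j(N)\in2p(1\pm\eta/8)$. The case $j=0$ shows that the target has probability greater than $p$.

Let $Y_j(U)$ be a step function with law $\rho_j$. At steps $j<k$, give states with typical counts the lookahead

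$$2p+t^{k-j}\big(Y_j(U)-2p\big).$$

This lies in $2p(1\pm\eta/20)$, so it is $\eta/2$-accurate. Use the exact value everywhere else. With units $a=t^{-k}$ and $b=-2pa$, typical candidates at step $j<k$ show the score $t^{-j}(Y_j-2p)$.

**At step $k$.** A parent with $N$ live clocks has children with scores $t^{-k}(Y-2p)$, where

$$Y=F_k(N'),\qquad N'\sim\mathrm{Bin}\big(N,(2p/n)^{h_k}\big).$$

Call the law of this variable $\rho_{k,N}$. It satisfies $\rho_{k,N}(Y>0)\le Np^{h_k}$. Let $\mathrm{miss}(N)$ be the probability of a miss at step $k$ of the reference game with laws $\rho_1,\dots,\rho_{k-1},\rho_{k,N}$.

Consider a modified run that shows $t^{-j}(Y_j(U)-2p)$ at all steps $j<k$, whether or not the count is typical. Its first $k-1$ choices depend only on labels and the selector's randomness. Each candidate it meets before step $k$ thus has the ancestral count distribution. By a union bound, the modified and true runs agree through step $k$ except with probability $\varepsilon$.

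In the modified run, the parent count $N$ at step $k$ is independent of the selector's history. In the true run, picking $Y=0$ leaves no live clock and so causes failure. Lemma 3 now gives $\mathbb E[\mathrm{miss}(N)]\le2\varepsilon$.

The mean of $N$ is at most $n+1$, so $\Pr(N\le2n)\ge1-\varepsilon\ge2/3$. Some $N\le2n$ therefore has $\mathrm{miss}(N)\le3\varepsilon$. Take $\rho_k=\rho_{k,N}$. □

In particular, if the selector always picks one of the first $B_k$ children, then $2nB_kp^{h_k}\ge1-3\varepsilon$. Hence

$$B_k\ge p^{-h_k+o(1)}. \tag{5}$$

## B.3 Recording the Selection in the Output

We need a path of count vectors whose $k$th transition has probability at least about $p^{h_k}$, and whose endpoint alone has probability at most about $p^H$.

**Lemma 5** (Recording). *For large $\Gamma$, there are cohorts and count vectors $c_0,\dots,c_S$, with $c_0$ the initial vector, such that under ancestral sampling:*

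1. *the transition from $c_{k-1}$ to $c_k$ has probability $\omega_k\ge e^{-h_k\Gamma-O(\sqrt\Gamma)}$;*
2. *the final vector equals $c_S$ with probability at most $e^{-H\Gamma+O(\sqrt\Gamma)}$.*

*Proof.* Let $\gamma_1=1$, and let $\gamma_i=(1-\alpha_{i-1})^{-1}-(1-\alpha_{i-2})^{-1}$ for $2\le i\le S$. Since $h_S=1$,

$$(\alpha_k-\alpha_{k-1})\sum_{i\le k}\gamma_i=h_k,\qquad \sum_{i=1}^S\gamma_i(1-\alpha_{i-1})=1+\sum_{i=2}^Sh_{i-1}=H. \tag{6}$$

Put $m=\sqrt\Gamma$. Give cohort $i$ rate $\lambda_i=\gamma_im$ and size $M_i=\lceil me^{\lambda_i\alpha_{i-1}}\rceil$. Along the path, cohort $i$ moves to a mode of its binomial transition at each step $k<i$. It loses no clocks at steps $k\ge i$. A binomial mode is within $1$ of the mean, so the final count $m_i$ satisfies $|m_i-m|\le S$.

At step $k$, each cohort $i>k$ follows the path with probability at least $1/(M_i+1)=e^{-O(m)}$. Each cohort $i\le k$ follows it with probability

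$$e^{-m_i\lambda_i(\alpha_k-\alpha_{k-1})}=e^{-\gamma_i(\alpha_k-\alpha_{k-1})\Gamma+O(m)} .$$

The first identity in (6) gives claim 1.

Unconditionally, cohort $i$ ends with $m_i$ live clocks with probability at most

$$\binom{M_i}{m_i}e^{-\lambda_im_i}\le\left(\frac{eM_ie^{-\lambda_i}}{m_i}\right)^{m_i}=e^{-\gamma_i(1-\alpha_{i-1})\Gamma+O(m)} .$$

The cohorts are independent, so the second identity gives claim 2. □

*Proof of the lower bound on $\mathsf{Cost}$ in Theorem 1.* Fix $\xi\in(0,1)$. Take the laws of Lemma 4, and the cohorts of Lemma 5 with $\Gamma=(1-\xi)\Lambda$. For small $p$,

$$\omega_k\ge2np^{h_k}\ge\rho_k(Y>0).$$

Hence $\rho_k$ is a mixture of a point mass at zero, with weight $1-\omega_k$, and some law $\rho_k'$. Define $Y_k(c,U)=0$ for $c\ne c_k$, and let $Y_k(c_k,U)$ be a step function with law $\rho_k'$.

Let the target be everything, so that the value is identically $1$. Use the lookahead

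$$1+t^{S+1-k}(Y_k-2p).$$

It lies in $1\pm t$ and so is $\eta/2$-accurate. With $a=t^{-S-1}$ and $b=-a$, the scores are $t^{-k}(Y_k-2p)$.

If the selector has not missed before step $k$, its parent has counts $c_{k-1}$. Given the past, the children's variables $Y_k$ are then independent with law $\rho_k$. Up to the first miss, the run is therefore distributed as the reference game. By Lemma 4, it ends at $c_S$ with probability at least $1-3S\varepsilon$. Lemmas 3 and 5 give

$$\sup_{\rm tasks}K_{\rm out}\ge(1-3S\varepsilon)\big((1-\xi)H\Lambda-O(\sqrt\Lambda)\big)-\ln2 .$$

This bound is uniform over reliable selectors. Divide by $\Lambda$, let $p\to0$, and then let $\xi\to0$. □

## B.4 Standardized Softmax Selection

*Proof of Theorem 2.* By (4), $K_{\rm out}\le S\ln B$. By (5) at $k=S$, $\ln B\ge(1-o(1))\Lambda$, and in particular $B\to\infty$. If a pool has two score values and a fraction $f$ of the scores are high, the standardized values differ by $1/\sqrt{f(1-f)}$.

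**Every strength exceeds one.** Take a single clock of rate $\ln2$, with survival as the target and exact lookahead. By Lemma 3, the parent at step $k$ is live with probability at least $1-\varepsilon$. The live fraction $f$ of its children then tends to $2^{-1/S}$ in probability. If $\kappa_k\le1$, a dead child is kept with probability at least $(1-f)e^{-1/\sqrt{f(1-f)}}$. This tends to a positive constant, while $\varepsilon\to0$. So for small $p$, every $\kappa_k$ exceeds $1$.

**Outliers are then selected.** Put $q=(\ln B)/B$. Take a single clock of rate $S\ln(1/q)$, which survives each step with probability $q$. Let the target be everything, and let the lookahead be $1+\eta/2$ for a live clock and $1$ for a dead one.

With probability $1-o(1)$, a live parent has between $1$ and $2\ln B$ live children. In that case a dead child is kept with probability at most $Be^{-\sqrt{B/(2\ln B)}}=o(1)$. The clock thus survives all $S$ steps with probability $1-o(1)$, against $q^S$ under ancestral sampling. Lemma 3 gives $\sup K_{\rm out}\ge(1-o(1))S\ln B$. □

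# C Lower Bound with Exact Lookahead

*Proof of Theorem 3(b).* The upper bounds follow from Theorem 3(a) and Appendix A.3. For the lower bound, fix a reliable selector and use the uniform prior.

**Blocks.** The *bit* of a block is the parity of its number of $\mathtt G$ and $\mathtt C$ letters. A block is *complete* if it has no masked position. Given a state, the bits of disjoint incomplete blocks are independent and uniform.

Let $m=\lceil2C+4\rceil$ and $R=\max(641,16m)$. Let $J=\Theta(\log S)$ be the largest integer with $R^J\le\sqrt S/8$. For $1\le j\le J$, take a block of length $R^j$ with bit $\chi_j$, and set $k_j=S-\lfloor S/(4R^j)\rfloor$. Then

$$R^{-j}/8\le1-\alpha_{k_j}\le R^{-j}/4,\qquad h_k\le S^{-1/2}\quad(k\le k_j).$$

Choose an integer $d\ge1$ with $2^{-d}B^S\le1/S$. Add $dJ$ auxiliary blocks, and let their bits be the binary digits of a number $D\in[0,1)$. Make these blocks so long that, with probability at least $1-1/S$, none is complete at any node of depth less than $S$.

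**Tasks.** Task $j$ has target $\{D<r_j\}$, where

$$r_j=\sum_{i\le j}2^{-d(j-i)-1}\chi_i .$$

Its probability is $\mathbb Er_j\ge1/4$. While the auxiliary blocks are incomplete, its value is $\mathbb E[r_j\mid z]$. With $a=2^{dj+1}$ and $b=-\sum_{i\le j}2^{di-1}$, the score is then

$$\sum_{i\le j}2^{di}\big(\mathbb E[\chi_i\mid z]-\tfrac12\big). \tag{7}$$

Incomplete blocks contribute zero to this sum.

Let $E_j$ be the event that block $j$ is complete in $Z_{k_j}$ and has $\chi_j=0$. Under ancestral sampling, the events $E_j$ are independent, and each has probability $\frac12\alpha_{k_j}^{R^j}\ge3/8$. On $E_j$ we have $r_j\le2^{-d}$, so success in task $j$ requires $D<2^{-d}$. By reliability and (4),

$$\Pr\nolimits_{\text{task }j}(E_j)\le\varepsilon+B^S2^{-d}\le\varepsilon+1/S .$$

**Comparing task $j$ with task $J$.** Run both tasks on the same tree with the same selector randomness. Add a third run that always shows the score (7). All three agree through step $k_j$ unless the third run meets, by then, a candidate in which an auxiliary block or a block $i>j$ is complete.

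The third run's choices are independent of block $i>j$. The number of masked positions of that block in $Z_{k_j}$ is therefore binomial, with mean at least $R^{i-j}/8\ge2m$. By Chebyshev's inequality, it is below $m$ with probability at most $32R^{j-i}$. These probabilities sum over $i>j$ to at most $32/(R-1)\le1/20$.

Outside these events, every parent up to step $k_j$ has at least $m$ masked positions in every block $i>j$. A parent with at least $m$ masked positions in a block has a child completing it with probability at most $BS^{-m/2}\le S^{-2}$. Summing over steps and blocks, the runs disagree with probability at most $1/20+(J+1)/S$.

**Conclusion.** For large $S$, every $E_j$ thus has probability at most $1/4$ in task $J$. Apply data processing to the indicators of $E_1,\dots,E_J$. Divergence from a product law is at least the sum of the marginal divergences, so Pinsker's inequality gives

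$$K_{\rm path}\ge\sum_{j=1}^J2\left(\frac38-\frac14\right)^2=\frac J{32}=\Omega(\log S).\qquad\square$$
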